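# DSybil Revisited: A Short Proof of Optimal Sybil-Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract**

*An attacker who creates many sybil identities can mislead a recommendation system that relies on votes. Yu, Shi, Kaminsky, Gibbons and Xiao showed that their DSybil algorithm makes $O(D\log M)$ bad recommendations in expectation, and that this order is optimal. Here each object has at most $M$ sybil voters and at most $M$ honest voters. In every round, at least a constant fraction $p$ of the objects are good, and a constant fraction of these are covered by $D$ fixed honest identities that never vote for bad objects.*

*This paper gives a simpler, self-contained proof of both bounds. The upper bound rests on one inequality per round. The lower bound uses one attack, fixed in advance, for all $0<p<1$. It replaces three constructions, one of them adaptive. We keep or improve the original constants, after two small but necessary corrections to the statement of the upper bound.*

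## 1. Introduction

A news site or a file-sharing network can use the votes of some users to advise others. When identities are cheap, one attacker can cast far more votes than all the honest users together. This is the *sybil attack* [5]. DSybil [10] counters it by keeping a trust value for each identity and adjusting that value after each recommendation.

**The guarantee and its previous proof.** The main result of [10] says that DSybil's *loss*, the number of bad objects it recommends, is optimal. The result has two halves.

The upper bound [10, Theorem 3] counts several kinds of recommendations, relates the counts through two waiting-time arguments and a trust budget, and solves the resulting system. The lower bound [10, Theorem 5] goes through an auxiliary theorem with separate constructions for $p=1/2$, $p<1/2$ and $p>1/2$, where $p$ is the fraction of good objects. Each construction repeatedly partitions and discards identities, and argues by symmetry about what the best algorithm would do. The third must also rebuild each round in response to the algorithm's choices.

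**Our goal and approach.** We ask the following question:

*Can each half be proved by one short argument, with no loss in generality or in the constants?*

For the upper bound, we count every unit of trust as loss in advance. For the lower bound, we let every possible truth have one identity voting for it. The votes then reveal nothing, and the algorithm is reduced to guessing the honest identity's name one digit at a time.

**Our results.** In the model of Section 3, we prove the following.

- Theorem 1 bounds DSybil's loss for all parameter values, against an adaptive adversary. Its proof needs no waiting times and no system of equations.
- Theorem 3 gives a lower bound for all $0<p<1$ and all algorithms, even with negative votes. It implies all three bounds of [10, Theorem 5]. The attack is non-adaptive and never reuses an object.

The statement of [10, Theorem 3] needs two corrections. Its constant holds when seed trust is granted after the multiplicative update, but can fail in the order printed in that paper's pseudocode. Its logarithmic factor must also be taken to be at least 1. Theorem 1 covers both orders, and neither correction affects the asymptotic result.

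## 2. Related Work

**Multiplicative updates.** The algorithm and the model are from [10]. The update rule closely resembles Littlestone's Winnow [8], and creating weights only when needed recalls learning with infinitely many attributes [2, 3]. Our upper bound retains the two ideas used in both [8] and [10]: a reliable voter is promoted only a few times, and mistakes use up total weight. What we simplify there is the probabilistic accounting, by a standard potential argument.

**Lower bounds with bandit feedback.** For $p\le 1/2$, our attack is the construction of [10] written with digits. In this form it is essentially the guessing game of Daniely and Helbertal [4]. Filmus et al. [6] give tight bounds for the corresponding experts problem. Gilbert, Liu and Yu [7] note that the proof in [10] adapts to give the constant that we obtain in this range. These bounds concern rounds with exactly one correct choice.

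Our new step is for $p>1/2$, where almost all choices may be correct. We reverse the votes and offer every subset of labels of a suitable size. The same construction then applies, and the pigeonhole principle replaces the adaptive argument of [10]. We know of no earlier non-adaptive proof for this range. Running an algorithm on all-negative answers is a standard device in query lower bounds (see, e.g., [1]), and averaging over inputs is the easy direction of Yao's principle [9]. None of the cited results is used in our proofs.

## 3. The Model and the Adversary

**Rounds and loss.** Each *round* presents a finite nonempty set of objects and the votes on them. Each object is *good* or *bad*, and at least a fraction $p>0$ of the objects in the round are good. The algorithm recommends one object and learns only whether that object is good. The *loss* $L$ is the total number of bad recommendations.

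**Identities and guides.** Every identity is *honest* or *sybil*. At most $W$ honest identities and at most $M$ sybil identities vote on any one object. The total number of identities is unrestricted.

A *guide* is an honest identity that never votes for a bad object. A set of guides is *critical* for $f\in(0,1]$ if, in every round, its members vote for at least a fraction $f$ of the good objects. The *$f$-fractional dimension* $\mathscr D_f$ is the least size of a critical set. This per-round definition is the one used in the appendix of [10], and the upper bound there also assumes per-round coverage.

**The adversary.** For the upper bound, a critical set of $D$ guides is fixed before the execution. An object is *guided* if one of them votes for it. Subject to the conditions above, the adversary chooses each round's objects, their quality and all votes. It may use the entire past, but not the algorithm's coin flips for the current round.

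## 4. The Loss of DSybil

**Algorithm description.** The parameters are $c>0$, $S>0$, $\alpha>1$ and $0\le\beta<1$. Each identity has a *trust*, initially 0. An object is *overwhelming* if the trusts of its voters add up to at least $c$. In each round:

1. If some object is overwhelming, recommend any such object (the adversary may choose which). Otherwise recommend a uniformly random object.
2. If the recommended object is bad, multiply the trust of each of its voters by $\beta$.
3. If it is good and not overwhelming, *promote* its voters. Multiply each voter's trust by $\alpha$, and then divide a seed $S$ equally among the voters whose trust is 0, if there are any.

The proof in [10] analyzes this algorithm with $S$ equal to that paper's $S_\Sigma$. Its pseudocode [10, Figure 3] seeds first and multiplies second, which is this algorithm with $S=\alpha S_\Sigma$. The Appendix shows that the difference matters for the constant.

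**Proof intuition.** A bad overwhelming object destroys at least $(1-\beta)c$ trust. If we regard that much trust as one mistake already paid for, then only the random recommendations cost anything. Each of these has a proportional chance of promoting a critical guide, and such promotions soon run out.

**Guarantees against every attack.** Let $\lambda$ be the number of recommendations that are guided and not overwhelming. Define

$$A=\frac{S/c+\alpha-1}{1-\beta},\qquad K=\frac1f\left(A+\frac{1-p}{p}\right),\qquad h=\max\left\{1,\left\lceil\log_\alpha\frac{\alpha c\,(W+M)}{S}\right\rceil\right\}.$$

**Theorem 1.** *Against any adversary of Section 3, and for any number of rounds,*

$$\lambda\le Dh\qquad\text{and}\qquad E[L]\le K\,E[\lambda]\le KDh .$$

*Proof.* A guide's trust never falls. It is at least $S/(W+M)$ after the first promotion, and each later promotion multiplies it by $\alpha$. A voter is promoted only while its trust is below $c$. So a $j$th promotion, for $j\ge2$, requires $\alpha^{j-2}S/(W+M)<c$, which gives $j\le h$. Every recommendation counted by $\lambda$ promotes a critical guide. Hence $\lambda\le Dh$.

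Now treat $L$ and $\lambda$ as running counts. Let $T$ be the total trust of all identities, and put

$$\Phi=L+\frac{T}{(1-\beta)c}.$$

We claim that in each round, conditioned on the past and on the round presented,

$$E[\Delta\Phi]\le K\,E[\Delta\lambda].\tag{1}$$

Suppose the round has an overwhelming object. A good recommendation changes nothing. A bad one adds 1 to $L$ and removes at least $(1-\beta)c$ from $T$. Thus $\Delta\Phi\le0=\Delta\lambda$.

Otherwise the recommendation is uniform. Let $r\ge p$ be the fraction of good objects. A bad recommendation raises $\Phi$ by at most 1. A good one raises $T$ by at most $(\alpha-1)c+S$, and so raises $\Phi$ by at most $A$. The recommendation is guided with probability at least $fr$. Therefore

$$E[\Delta\Phi]\le rA+(1-r)\le r\left(A+\frac{1-p}{p}\right)=Kfr\le K\,E[\Delta\lambda].$$

Since $\Phi$ starts at 0 and $L\le\Phi$, summing (1) proves the theorem for any finite number of rounds. Monotone convergence gives the infinite case. □

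With $D=\mathscr D_f$ and $S=S_\Sigma$, these are the bounds of [10, Theorem 3]. Substituting the parameters of [10, Corollary 4] gives that result too.

**Corollary 2.** *For $\alpha=2$, $\beta=1/2$ and $S=c/2$,*

$$E[L]\le\frac{1+2p}{pf}\,D\,\lceil\log_2(4(W+M))\rceil .$$

*For constant $p$ and $f$, and $W\le M$, this is $O(D\log M)$.*

The printed order of updates corresponds to $S=c$, for which Theorem 1 gives $\frac{1+3p}{pf}D\lceil\log_2(2(W+M))\rceil$.

## 5. Optimality

We now help the algorithm by allowing negative votes. As in [10], a guide that takes part in a round must vote against every bad object in that round.

**Attack intuition.** Name the identities by strings of digits, and choose the honest one at random. Each block of rounds concerns one digit of its name, and each recommendation amounts to a guess at that digit. When good objects are rare, wrong guesses are penalized. When bad objects are rare, the right guess is penalized, and we force the algorithm to try many different guesses.

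**Guarantees against every algorithm.** The attack has three parameters:

| | digit base $u$ | objects per round $m$ | loss per digit $\ell$ |
|---|---|---|---|
| $p\le 1/2$ | $\lfloor 1/p\rfloor$ | $u$ | $(u-1)/2$ |
| $p>1/2$ | $2(m-1)$ | $\lceil 1/(1-p)\rceil$ | $1/2$ |

In both rows $2\le m\le u$. We write $[n]=\{1,\dots,n\}$.

**Theorem 3.** *Let $0<p<1$, let $M\ge0$ and $D\ge1$ be integers, and put $k=\lfloor\log_u(M+1)\rfloor$. For every randomized algorithm there is a finite sequence of rounds, fixed in advance, such that*

1. *at least a fraction $p$ of the objects in each round are good;*
2. *at most $M$ sybil identities, and one honest identity, vote on each object;*
3. *$\mathscr D_f=D$ for every $f\in(0,1]$;*
4. *$E[L]\ge Dk\ell$.*

*Proof.* If $k=0$, use $D$ rounds, each with a single good object and its own guide. Assume from now on that $k\ge1$.

*Construction.* There are $D$ disjoint groups of identities. Each group has one identity for every name $x\in[u]^k$. In group $d$, one name $g_d$ is honest and the others are sybil.

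For each $d\in[D]$ and $i\in[k]$ there is a *block* of rounds in which only group $d$ votes. The block runs $u$ times through all the $m$-element subsets of $[u]$. The round for a subset has $m$ new objects, labelled by the elements of that subset.

If $p\le1/2$, identity $x$ votes for the object labelled $x_i$ and against all others. If $p>1/2$, it votes against the object labelled $x_i$, if present, and for all others. An object is good exactly when $g_d$ votes for it.

*Properties 1–3.* The fraction of good objects is $1/u\ge p$ if $p\le 1/2$, and at least $1-1/m\ge p$ otherwise. Each group has $u^k-1\le M$ sybil identities. The $D$ honest identities are guides, and together they cover all good objects. Each is the only guide voting in its own blocks, so every critical set contains all of them.

*Property 4.* Choose all digits of $g_1,\dots,g_D$ independently and uniformly. The objects and votes shown to the algorithm do not depend on this choice. Consider block $(d,i)$. Fix the algorithm's coins and all digits except $z$, the $i$th digit of $g_d$.

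Nothing the algorithm sees before this block depends on $z$. Within the block, feedback says only whether the recommended label equals $z$ (a *hit*) or not (a *miss*). Let $j_1,j_2,\dots$ be the labels that the algorithm would recommend in the block if it were told "miss" every time. (On an impossible history, let it choose any offered object.) This list does not depend on $z$, and the real execution follows it up to and including the first hit.

- If $p\le1/2$, every miss is a loss. Recommendation $t$ misses whenever $z\notin\{j_1,\dots,j_t\}$. The expected loss is therefore at least $\sum_{t=1}^{u}(1-t/u)=(u-1)/2$.
- If $p>1/2$, every hit is a loss. The list meets every $m$-element subset of $[u]$, so it omits at most $m-1=u/2$ labels. With probability at least $1/2$ it contains $z$, and then a hit occurs.

Each of the $Dk$ blocks thus costs at least $\ell$ in expectation. Some fixed choice of $g_1,\dots,g_D$ achieves at least the average, $Dk\ell$. □

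**Corollary 4** ([10, Theorem 5]). *For $M\ge1$, the expected loss in Theorem 3 is at least*

- $\frac12\,D\,\lfloor\log_2M\rfloor$ *if $p=1/2$;*
- $\frac14\,D\left\lfloor\frac1p\right\rfloor\left\lfloor\frac{\log_2M}{\log_2(1/p)}\right\rfloor$ *if $p<1/2$;*
- $\frac12\,D\left\lfloor\frac{\log_2M}{\log_2(3/(1-p))}\right\rfloor$ *if $p>1/2$.*

*For constant $p$, this is $\Omega(D\log M)$.*

*Proof.* For $p\le1/2$ we have $u\le1/p$ and $\ell\ge u/4$, which gives the first two bounds. For $p>1/2$ we have $u<2/(1-p)$, which gives the third, even with 2 in place of 3. □

**The price of a fixed attack.** For $p>1/2$, the length of a block is exponential in $1/(1-p)$, so our attack is longer than the adaptive one in [10]. This length is constant for constant $p$, and neither theorem limits the number of rounds.

## 6. Conclusion

Both halves of DSybil's optimality have short proofs. The upper bound follows from inequality (1) and a count of promotions. The lower bound follows from a single attack and a single list of guesses, whether good objects are rare or common.

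## Appendix

We show that both corrections to [10, Theorem 3] are necessary. The proofs above do not depend on this appendix.

**The order of updates.** Run the pseudocode of [10], which seeds before multiplying, with $c=1$, $\alpha=S_\Sigma=5$ and $\beta=0$. Take $p=1/2$, $f=1$, one guide and $M=24$ sybil identities.

In the first round, all 25 identities vote for a single good object. Each ends with trust $(5/25)\cdot5=1$. Each of the next 24 rounds has a good object supported by the guide and a bad object supported by a different sybil identity. Both objects are overwhelming, so the bad one may be recommended, as [10] explicitly allows. The loss is 24.

The printed bound is $\lceil\log_5 25\rceil\cdot10=20$. Theorem 1, applied with $S=\alpha S_\Sigma=25$, gives the valid bound 30.

**The maximum in $h$.** If $S\ge\alpha c(W+M)$, the ceiling in the definition of $h$ is at most 0. Yet a single round containing one guided object already gives $\lambda=1$. For all smaller $S$, taking the maximum with 1 changes nothing.
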